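# Model-free payload trajectory tracking for aerial transportation systems with variable-length cable under tension and thrust floors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A winch lets a multirotor change its distance from a suspended payload, but the cable can only pull and the rotors can only push along one body axis. The convergence theorem of Yu et al. for this system needs an exact model, restricted initial errors and a time-scale separated attitude loop, and it leaves robustness open. This paper presents a switched state feedback for the full-order model that uses no mass, inertia or disturbance information. From every initial state with the cable strictly within its length limits, and under bounded disturbances of any size, it preserves these limits and keeps tension and thrust above prescribed floors.

Suppose further that the references and force disturbances are sufficiently smooth, that the required tension and thrust ultimately exceed the floors by a margin, and that the heading is free or nonsingular. Then all tracking errors converge at any prescribed exponential rate with bounded inputs. The two force conditions are necessary except for their strictness. Exact convergence uses gains that grow without bound, while bounded gains give an arbitrarily small residual error under an input bound independent of that error. Finally, with free heading and further force conditions, an online cable length generator tuned from known bounds removes thrust singularities with an arbitrarily small winch stroke. Exact state measurements are assumed, and the inputs have no prescribed upper limits.

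## 1 Introduction

Multirotors with suspended payloads can deliver cargo where landing is impossible. In such tasks the payload mass is rarely known accurately, and wind acts on both bodies. A tracking guarantee should tolerate these uncertainties while keeping the cable taut and the thrust positive.

Most available guarantees concern fixed-length cables. For instance, Sreenath *et al.* [2] develop geometric tracking controllers, and Cabecinhas *et al.* [3] apply backstepping to the full dynamics. Pereira *et al.* guarantee positive tension under a constant thrust disturbance [4] and compensate unknown wind forces [5], in both cases treating the thrust vector as an input. For variable-length cables, Zeng *et al.* [6] establish differential flatness and design a geometric controller. Lo *et al.* [7] train a contraction-based controller for several vehicles, assuming that the cables stay taut.

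The closest work is that of Yu *et al.* [1], who combine backstepping with online optimization of the cable length. Their Theorem 3 states that the payload, cable and attitude errors tend to zero. However, it requires exact parameters, no disturbances, and initial cable errors inside barrier sets. The cable loops are analyzed with the attitude equal to its command, and the commanded forces must not vanish. Remark 2 of [1] leaves a robustness guarantee open.

Funnel and prescribed performance control [8,9] need no model. Exact tracking has been obtained for several system classes with vanishing funnels [10,11] or with an integral of the sign of the error [12]. One-sided forces of controlled direction raise a further difficulty. The quadrotor theorem of Lapandić *et al.* [13] assumes that the thrust stays nonzero and the tilt stays bounded along the solution. Willebeek-LeMair and Woolsey [14] address vanishing commanded thrust by relaxing exact tracking to practical tracking. The present system contains two such forces in series.

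The contributions of this paper are as follows.

1. A model-free controller is designed for the full-order disturbed system. It maintains the tension floor, thrust floor and length limits from every initial state with admissible cable length, including inverted configurations (Theorem 1).
2. Under smoothness and force conditions, and with a free or nonsingular heading, the limit in [1, Theorem 3] is obtained at any prescribed exponential rate with bounded inputs, despite unknown parameters and time-varying disturbances (Theorems 2 and 3). Exact convergence uses growing gains. The force conditions are necessary up to equality (Theorem 4).
3. With free heading and a velocity-independent disturbance on the multirotor, a generator replaces the thrust condition by one on accelerations and disturbance forces. Some payload trajectories that cannot be tracked with a given fixed length and a positive thrust floor thereby become trackable with an arbitrarily small stroke (Theorem 5).

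Several ingredients are borrowed: the barrier cascade from [8,9], switching between two potentials from Mayhew and Teel [15], and shifting of initial errors from work such as [16]. The successive approximation in Lemma 4 is in the spirit of singular perturbation theory [17], and the generator is reminiscent of vibrational control [18].

Section 2 states the problem. Sections 3 and 4 present the controller and the generator, and Section 5 analyzes them. Section 6 gives an example and discusses limitations, and Section 7 concludes.

## 2 Problem Statement

### 2.1 Notations

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. The hat map satisfies $\hat ab=a\times b$, and $(\cdot)^\vee$ is its inverse. The space $W^{j,\infty}$ consists of functions on a half-line whose weak derivatives of orders $0,\dots,j$ are bounded. Differential relations hold almost everywhere. The letters $c,C$ denote positive constants that may change from line to line.

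### 2.2 Dynamic Model

Let $x_L,x_Q$ be the payload and multirotor positions, with velocities $v_L,v_Q$. Write $r=x_Q-x_L=Ln$, where $L=\|r\|$. The cable direction is $q=-n$ and its angular velocity is $\omega=n\times\dot n$. The model of [1], with disturbances added, is

$$
\begin{aligned}
m_L\dot v_L&=Tn-m_Lge_3+d_L(t,v_L),\\
m_Q\dot v_Q&=fRe_3-Tn-m_Qge_3+d_Q(t,v_Q),\\
\dot R&=R\hat\Omega,\qquad J\dot\Omega=\tau-\Omega\times J\Omega+d_\tau(t,\Omega).
\end{aligned}\tag{1}
$$

Here $R\in SO(3)$. The inputs are the tension $T$ (equal to $-f_L$ in [1]), the thrust $f$ and the torque $\tau$. The masses $m_L,m_Q>0$, the inertia $J=J^\top\succ0$ and the disturbances are unknown.

### 2.3 Control Objective and Tracking Errors

Given floors $T_{\min},f_{\min}>0$ and limits $0<L_{\min}<L_{\max}<\infty$, it is required that

$$T\ge T_{\min},\qquad f\ge f_{\min},\qquad L_{\min}<L<L_{\max}.\tag{2}$$

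The references are a payload trajectory $x_d$, a length $L_d$ and a heading vector $r_{1a}$. The choice $r_{1a}\equiv0$ leaves the heading free.

As in [1], the controller generates a direction $q_d$ and an attitude $R_d$, with $\omega_d=q_d\times\dot q_d$ and $\hat\Omega_d=R_d^\top\dot R_d$. The errors are

$$
\begin{gathered}
e_x=x_L-x_d,\quad e_v=\dot e_x,\quad e_L=L-L_d,\quad e_q=q_d\times q,\quad e_\omega=\omega+\hat q^2\omega_d,\\
e_R=\tfrac12(R_d^\top R-R^\top R_d)^\vee,\qquad e_\Omega=\Omega-R^\top R_d\Omega_d .
\end{gathered}
$$

The objective is to drive $e=(e_x,e_v,e_L,\dot e_L,e_q,e_\omega,e_R,e_\Omega)\in\mathbb R^{20}$ to zero subject to (2).

**Assumption 1.** The trajectory $x_d$ is Lipschitz, and $L_d,r_{1a}\in W^{1,\infty}$. The disturbances are measurable in $t$. On bounded sets of their second argument, they are bounded and Lipschitz in that argument, uniformly in $t$. For some $\iota>0$, both $L(0)$ and all $L_d(t)$ lie in $[L_{\min}+\iota,L_{\max}-\iota]$.

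Any $L(0)\in(L_{\min},L_{\max})$ is admitted by decreasing $\iota$. Convergence of $e$ will need more smoothness.

**Assumption 2.** One has $\dot x_d\in W^{5,\infty}$, $L_d\in W^{4,\infty}$ and $r_{1a}\in W^{2,\infty}$. The map $d_L$ is $C^4$ and $d_Q$ is $C^2$. Their partial derivatives up to these orders are bounded on bounded sets of velocities, uniformly in $t$.

The forces required by the references are

$$
\begin{aligned}
F_L^*&=m_L(\ddot x_d+ge_3)-d_L(t,\dot x_d),\qquad n^*=F_L^*/\|F_L^*\|,\qquad r^*=L_dn^*,\\
F_c^*&=m_Q(\ddot x_d+\ddot r^*+ge_3)+F_L^*-d_Q(t,\dot x_d+\dot r^*).
\end{aligned}\tag{3}
$$

They appear only in the analysis, through the following conditions.

- **(C1)** $\liminf_{t\to\infty}\|F_L^*\|>T_{\min}$.
- **(C2)** $\liminf_{t\to\infty}\|F_c^*\|>f_{\min}$.
- **(C3)** Either $r_{1a}\equiv0$, or $\liminf_{t\to\infty}\|F_c^*\times r_{1a}\|>0$.

Under Assumption 2 and (C1), $r^*\in W^{4,\infty}$ and $F_c^*\in W^{2,\infty}$ for large $t$. In the second case of (C3), let $R^*$ be the rotation whose third column points along $F_c^*$ and whose first column points along the component of $r_{1a}$ orthogonal to $F_c^*$.

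## 3 Controller Design

The controller has nine loops, grouped into the levels

$$(\ell_1,\dots,\ell_9)=(1,2,3,3,4,5,5,5,6).$$

Choose rates $0<\lambda_1<\dots<\lambda_6$, gains $k_i>0$, and widths $\rho_{i0}>0$ with

$$\rho_{40}\le\min\{\iota,L_{\min}/2\},\qquad \rho_{80}\le1/2 .$$

For a parameter $\varepsilon\in[0,1]$, set

$$\beta(t)=\varepsilon+(1-\varepsilon)\exp(-t),\qquad \rho_i=\rho_{i0}\,\beta^{\lambda_{\ell_i}}.$$

Each derivative of $\rho_i$ is $O(\rho_i)$, uniformly in $\varepsilon$. Loop $i$ has an error $z_i\in\mathbb R^3$, and

$$\xi_i=z_i/\rho_i,\qquad u_i=K_i(\xi_i):=\frac{k_i\xi_i}{1-\|\xi_i\|^2}.$$

The map $K_i$ is a diffeomorphism of the open unit ball onto $\mathbb R^3$. Its Jacobian is symmetric and satisfies $DK_i\succeq k_iI$, so $K_i^{-1}$ is Lipschitz.

Finally, choose $t_s>0$ and a smooth function $\chi$ with values in $[0,1]$, such that $\chi(0)=1$ and $\chi(t)=0$ for $t\ge t_s$.

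### 3.1 Direction Filter

Normalizing a commanded force is singular when that force vanishes. Loops $3$, $6$ and $7$ use the following filter instead; the loop index is omitted.

The filter has an input $a$, a carrier angular velocity $w_c$, an orthonormal pair of states $(p^0,p^1)$, and a mode $\sigma\in\{0,1\}$ with $\sigma(0)=0$. With $y=a/\rho$, define

$$U_0=\big\|y-\|y\|p^0\big\|^2,\qquad U_1=\|y\|\big(3\|y\|-\tfrac12y^\top p^1\big),$$

$$\dot p^j=w\times p^j\quad(j=0,1),\qquad w=w_c+\frac{k\,p^\sigma\times y}{1-U_\sigma}.\tag{4}$$

The mode switches when $U_\sigma-U_{1-\sigma}$ reaches $1/20$. The output is $p=p^0$ and the loop error is $z=a-\|a\|p$, so $U_0=\|\xi\|^2$. For these three loops, the symbol $u$ is used only in mode $0$.

### 3.2 Payload Position Control

The payload loops and the tension are

$$z_1=\chi e_x(0)-e_x,\qquad z_2=u_1+\chi v_L(0)-v_L,\qquad T=\max\{\|u_2\|,T_{\min}\}.\tag{5}$$

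Filter $3$ has input $a_3=u_2$, zero carrier, and any initial pair with $p_3(0)=n(0)$. It defines $q_d=-p_3$.

### 3.3 Cable Length and Direction Control

With $L_c=\chi L(0)+(1-\chi)L_d$, the cable loops and the thrust are

$$z_4=L_cp_3-r,\qquad z_5=u_4+\chi\dot r(0)-\dot r,\qquad f=\max\{\|u_5\|,f_{\min}\}.\tag{6}$$

Filter $6$ has input $a_6=u_5$, zero carrier, and initial pair $(R(0)e_3,R(0)e_1)$.

### 3.4 Multirotor Attitude Control

Filter $7$ has input $a_7=(1-\chi)(I-p_6p_6^\top)r_{1a}$, carrier $w_6$, and initial pair $(R(0)e_1,R(0)e_2)$. Set $R_d=[p_7^0,\ p_7^1,\ p_7^0\times p_7^1]$. Then $\dot R_d=\hat w_7R_d$, and Appendix A shows that $R_de_3=p_6$. With $E=RR_d^\top$, the remaining loops are

$$z_8=\tfrac12(E^\top-E)^\vee,\qquad z_9=u_8+\chi R(0)\Omega(0)-R\Omega,\qquad \tau=R^\top u_9.\tag{7}$$

The law (4)–(7) uses no plant parameter and no derivative of a reference.

## 4 Cable Length Generator

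The controller reads only the current value of $L_d$, so $L_d$ may be generated online. For example, the box constraints of the optimizer in [1] give $L_d\in W^{5,\infty}$. Such constraints do not by themselves ensure (C2). The following optional module modifies a nominal length $L_0(t)$ for that purpose.

Choose $A,\varpi,\omega_0>0$ and divide time into slots $[t_j,t_{j+1})$, where $t_j=2\pi j/\varpi$. Set the flag $s_j=1$ if $\|\omega(t_j)\|\ge\omega_0$, and $s_j=0$ otherwise. Let $\zeta(t)=s_j(1-\cos\varpi t)$ on slot $j$, and $\zeta=0$ for $t<0$. Take a smooth probability density $\psi$ supported in $(0,\pi/2)$ and symmetric about $\pi/4$. The generator is

$$L_d=L_0+\tilde L,\qquad \tilde L(t)=\frac A\varpi\int_0^{\pi/2}\psi(\vartheta)\,\zeta(t-\vartheta/\varpi)\,d\vartheta.\tag{8}$$

Whatever the flags are, $0\le\tilde L\le2A/\varpi$ and every derivative of $\tilde L$ is bounded. This module is used only in Theorem 5.

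## 5 Stability Analysis

The constraints are established first. Convergence is then proved for the payload and cable, and subsequently for the overall system.

**Lemma 1.** *Let $z=\rho\xi$, $\|\xi\|<1$ and $u=K(\xi)$ on an interval starting at $t_0$. Suppose that $\xi^\top\dot z\le-c\|\xi\|\|u\|+C$ whenever $\|u\|\ge C$. Then $u$ has a bound depending only on $c$, $C$, $k$, $\sup|\dot\rho|$ and $\|u(t_0)\|$.*

**Proof.** The quantity $\rho\,\xi^\top\dot\xi=\xi^\top\dot z-\dot\rho\|\xi\|^2$ is negative when $\|u\|$ is large, and $\|u\|$ is an increasing function of $\|\xi\|$. ∎

No lower bound on $\rho$ is needed here. The next lemma is proved in Appendix A.

**Lemma 2.** *While $U_\sigma<1$, the filter (4) has the following properties.*

1. *$\|z\|<2\rho$, and $\|a\|\ge\rho$ implies $\sigma=0$.*
2. *$U_\sigma$ decreases at switches. Between switches, if $U_\sigma\ge1/2$, then $\|a\|\ge\rho/3$ and, for an absolute constant $c_0>0$,*
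$$\rho\dot U_\sigma\le-\frac{c_0k\|a\|}{1-U_\sigma}+5\|\dot a-w_c\times a\|+2|\dot\rho|.\tag{9}$$
3. *In mode $0$ with $a\ne0$, one has $p=(a-z)/\|a\|$, $w=w_c+p\times u$, and*
$$\dot z=-\|a\|u+\dot a-\|a\|\,w_c\times p-\Big(\frac{a^\top\dot a}{\|a\|}+\frac{u^\top z}{2}\Big)p.\tag{10}$$

**Theorem 1.** *Under Assumption 1, for every $\varepsilon\in[0,1]$ and every initial state, the closed loop (1), (4)–(7) has a unique solution on $[0,\infty)$, with continuous inputs and finitely many switches on bounded intervals. Moreover:*

1. *The constraints (2) hold for all $t\ge0$.*
2. *$\|e_x\|<\rho_1$ and $|e_L|<\rho_4$ for all $t\ge t_s$.*
3. *If $\varepsilon>0$, then $e$, the velocities and the inputs are bounded on $[0,\infty)$. On each bounded interval they are bounded uniformly in $\varepsilon\in[0,1]$.*

**Proof.** Let $\theta$ be the rotation angle of $E$, so that $\|z_8\|=\|e_R\|=\sin\theta$. Consider the open set on which $\theta<\pi/2$, the three active potentials $U_\sigma$ are less than $1$, and $\|\xi_i\|<1$ for the other six loops. All $z_i$ and all filter inputs vanish at $t=0$. Between switches, the vector field is locally Lipschitz in the state. Hence there is a unique maximal solution in this set, on some interval $[0,t_m)$.

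Along it, $\|z_4\|<\rho_4\le L_c/2$ and $\sin\theta<1/2$. Therefore

$$|L-L_c|<\rho_4\le\iota,\qquad \angle(n,p_3)<\pi/6,\qquad\angle(Re_3,p_6)\le\theta<\pi/6.\tag{11}$$

By Lemma 2, the angle between a filter's input and output is less than $\pi/6$ when $\|a\|\ge4\rho$. Consequently,

$$
\begin{aligned}
\xi_2^\top Tn&\ge\tfrac12\|\xi_2\|\|u_2\| &&\text{if }\|u_2\|\ge4\rho_{30},\\
\xi_5^\top fRe_3&\ge\tfrac12\|\xi_5\|\|u_5\| &&\text{if }\|u_5\|\ge4\rho_{60}.
\end{aligned}\tag{12}
$$

Put $H=\frac12(\operatorname{tr}(E)I-E)$. One has $\dot E=\hat xE$ with $x=R\Omega-Ew_7$. The standard identity $\hat xE+E^\top\hat x=\widehat{2Hx}$, together with $Ez_8=z_8$, gives

$$\dot z_8=-H(R\Omega-Ew_7),\qquad Hu_8=\cos\theta\,u_8.\tag{13}$$

The error dynamics are thus

$$
\begin{aligned}
\dot z_1&=-u_1+z_2+\dot x_d+\dot\chi e_x(0)-\chi v_L(0),\\
m_L\dot z_2&=-Tn+F_2,\\
\dot z_4&=-u_4+z_5+\dot L_cp_3+L_c\,w_3\times p_3-\chi\dot r(0),\\
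m_Q\dot z_5&=-fRe_3+F_5,\\
\dot z_8&=-\cos\theta\,u_8+H\big(z_9+Ew_7-\chi R(0)\Omega(0)\big),\\
\dot z_9&=-RJ^{-1}R^\top u_9+\dot u_8+\dot\chi R(0)\Omega(0)+RJ^{-1}(\Omega\times J\Omega-d_\tau),
\end{aligned}\tag{14}
$$

where

$$
\begin{aligned}
F_2&=m_L\big(\dot u_1+\dot\chi v_L(0)+ge_3\big)-d_L,\\
F_5&=m_Q\big(\dot u_4+\dot\chi\dot r(0)+\dot v_L+ge_3\big)+Tn-d_Q .
\end{aligned}
$$

Work on an initial subinterval of $[0,t_m)$ on which $\beta\ge\beta_0>0$. All $z_i$ are bounded there. In any loop of (14), once $u_i$ and the other terms on the right are bounded, so are $\dot z_i$, $\dot\xi_i$ and $\dot u_i$. The loops can now be treated in order.

- Lemma 1 bounds $u_1$, and hence $\dot u_1$, $v_L$ and $F_2$.
- Lemma 1 and (12) bound $u_2$, and hence $\dot u_2$, $T$ and $\dot v_L$.
- Inequality (9) keeps the active potential of filter $3$ away from $1$, so $w_3$ is bounded.
- Lemma 1 bounds $u_4$, and hence $\dot u_4$, $v_Q$ and $F_5$. With (12), it then bounds $u_5$, $\dot u_5$ and $f$.
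- Inequality (9) bounds $w_6$, hence $\dot a_7$, and then $w_7$.
- Lemma 1 bounds $u_8$, hence $\dot u_8$ and $\Omega$, and finally $u_9$.

These bounds depend on $\varepsilon$ and on the interval only through $\beta_0$. In each filter, $U_0-U_1$ is therefore Lipschitz in time. It changes by $1/10$ between consecutive switches, so switches cannot accumulate.

If $t_m<\infty$, take $\beta_0=\exp(-t_m)$. The solution then stays in a compact subset of the open set and can be continued, which is a contradiction. Claims 1 and 2 follow from (5), (6) and (11). Claim 3 follows by taking $\beta_0=\varepsilon$, or $\beta_0=\exp(-t_0)$ on $[0,t_0]$. ∎

The bounds just obtained deteriorate as $\beta\to0$, because $\dot u_i$ contains the factor $1/\rho_i$. The following analysis removes this dependence.

Fix the plant, the references and the initial state, and regard every signal as a family indexed by $\varepsilon$. A statement holds *eventually* if it holds for all $t\ge t_0$ and $\varepsilon\in[0,\varepsilon_0]$, for some $t_0$ and some $\varepsilon_0>0$. Bounds and $O(\cdot)$ estimates are understood eventually and uniformly in $\varepsilon$. Limits and $o(1)$ refer to $\beta\to0$. By the preceding proof, at each fixed $t_0$ the state is uniformly separated from the barriers. Hence Lemmas 1 and 2 give uniform bounds when started at $t_0$.

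A signal is *negligible* if it is $O(\beta^\alpha)$ for some $\alpha>0$. For an integer $j\ge0$ and $\mu\ge0$, define

$$\mathcal S_j^\mu=\{\bar x+O(\beta^\mu):\ \bar x\text{ is eventually bounded in }W^{j,\infty}\}.$$

These classes shrink as $j$ or $\mu$ increases, and $\mathcal S_j^0$ consists of all bounded signals. Three properties will be used.

- **(S1)** A smooth function of signals in $\mathcal S_j^\mu$ is in $\mathcal S_j^\mu$, provided its arguments eventually stay in a compact subset of its domain. The same holds for $d_L(t,\cdot)$ if $j\le4$, and for $d_Q(t,\cdot)$ if $j\le2$. This follows from the chain rule and the mean value theorem.
- **(S2)** If $B\in\mathcal S_j^\nu$, $z\in\mathcal S_j^\mu$, $z=O(\beta^\lambda)$ and $\mu\le\nu+\lambda$, then $Bz\in\mathcal S_j^\mu$. Indeed, $Bz-\bar B\bar z=(B-\bar B)z+\bar B(z-\bar z)$.
- **(S3)** If $x$ is negligible and $\dot x\in\mathcal S_1^\mu$ with $\mu>0$, then $\dot x$ is negligible. Indeed, let $x=O(\beta^\alpha)$ and $\dot x=\bar y+O(\beta^\mu)$. Integration over $[t,t+s]$ gives $\bar y(t)=O(\beta^\alpha/s+s+\beta^\mu)$, and one takes $s=\beta(t)^{\alpha/2}$.

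**Lemma 3.** *Let $\rho=\rho_0\beta^\lambda$ with $\lambda>0$, let $z=\rho\xi$ with $\|\xi\|<1$, and let $u=K(\xi)$ be bounded. Suppose that eventually*

$$\dot z=-\gamma u+h,\qquad\gamma\ge c>0,$$

*where the scalar $\gamma$ and the vector $h$ belong to $\mathcal S_j^\mu$, with $j\ge1$ and $\mu>0$. Then $u\in\mathcal S_j^\mu$ and $z\in\mathcal S_{j+1}^{\mu+\lambda}$. If $\mu>\lambda$, then also $\dot u\in\mathcal S_{j-1}^{\mu-\lambda}$.*

**Proof.** Let $\bar\gamma,\bar h$ be the smooth parts of $\gamma,h$. For large $t_0$ and small $\varepsilon$, let $\bar z=\rho\bar\xi$ solve

$$\dot{\bar z}=-\bar\gamma K(\bar\xi)+\bar h,\qquad\bar z(t_0)=0.\tag{15}$$

By Lemma 1, $\bar\xi$ stays in a compact subset of the unit ball. Differentiating (15) $l$ times, where $1\le l\le j$, gives

$$\rho\,\bar\xi^{(l+1)}=-\big(\bar\gamma DK(\bar\xi)+(l+1)\dot\rho I\big)\bar\xi^{(l)}+b_l .$$

The term $b_l$ is bounded once the derivatives of $\bar\xi$ of order less than $l$ are bounded. Since $\dot\rho\to0$, the matrix in parentheses is uniformly positive definite. Thus $\|\bar\xi^{(l)}\|$ decreases whenever it exceeds a fixed constant. Its value at $t_0$ is bounded uniformly in $\varepsilon$, because $\rho(t_0)\ge\rho_0\exp(-\lambda t_0)$. By induction, $\bar\xi$ is bounded in $W^{j,\infty}$. By (15), $\bar z$ is bounded in $W^{j+1,\infty}$.

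The difference $\delta=\xi-\bar\xi$ satisfies

$$\rho\dot\delta=-\bar\gamma\big(K(\xi)-K(\bar\xi)\big)-\dot\rho\,\delta+O(\beta^\mu).\tag{16}$$

Since $DK\succeq kI$, $|\dot\beta|\le\beta$ and $\rho\to0$, the function $v=\|\delta\|/\beta^\mu$ eventually satisfies $\rho\dot v\le-cv+C$. Hence $\delta=O(\beta^\mu)$ and $z-\bar z=O(\beta^{\mu+\lambda})$. Equation (16) also gives $\dot\delta=O(\beta^{\mu-\lambda})$. The claims now follow from (S1) and $\dot u=DK(\xi)\dot\xi$. ∎

Thus $z$ gains the one derivative that is lost when $\dot u$ is passed to the next level. This allows the estimates to be iterated around the cascade.

Say that the closed loop is *regular up to level $\ell$* if the following hold eventually:

- $\|u_2\|\ge T_{\min}$, when $\ell\ge2$;
- $\|u_5\|\ge f_{\min}$, when $\ell\ge4$;
- $a_7\equiv0$ or $\|a_7\|\ge c>0$, when $\ell=5$.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let the closed loop be regular up to level $\ell\in\{1,\dots,5\}$. Suppose that $\mu>\lambda_\ell$ and that every $z_i$ of level $\ell+1$ belongs to $\mathcal S_{6-\ell}^\mu$. Then, whenever $\ell_i\le\ell$,*

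$$u_i\in\mathcal S_{6-\ell_i}^{\mu},\qquad z_i\in\mathcal S_{7-\ell_i}^{\mu},\qquad\dot u_i\in\mathcal S_{5-\ell_i}^{\mu-\lambda_\ell},\qquad\dot z_i=O(\rho_i).\tag{17}$$

*In particular, (17) holds with $\mu=\lambda_{\ell+1}$.*

**Proof.** The final sentence follows from $\|z_i\|<2\rho_i$. The last estimate in (17) follows from the third, since $\dot z_i=\dot\rho_i\xi_i+\rho_i\dot\xi_i$ and $K_i^{-1}$ is Lipschitz. The other three are proved by induction on $\ell$, with $\lambda_0=0$ and an empty hypothesis when $\ell=1$. If $a_7\equiv0$, then $z_7=u_7=0$ and $w_7=w_6$, and loop $7$ is omitted.

*Step 1: structure of the loops.* Eventually $\chi=0$, and the filters of level at most $\ell$ are in mode $0$ by Lemma 2. Every loop of level at most $\ell$ then has the form $\dot z_i=-\gamma_iu_i+h_i$ with $\gamma_i\ge c$. For the filters this is (10). For the other loops, (14) gives:

| $i$ | $\gamma_i$ | $h_i$ |
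|---|---|---|
| 1 | $1$ | $\dot x_d+z_2$ |
| 2 | $1/m_L$ | $\dot u_1+ge_3-(d_L+\Delta_L)/m_L$ |
| 4 | $1$ | $\dot L_dp_3+L_d\,w_3\times p_3+z_5$ |
| 5 | $1/m_Q$ | $\dot u_4+(Tn+d_L)/m_L+(Tn-d_Q-\Delta_Q)/m_Q$ |
| 8 | $\cos\theta$ | $H(z_9+Ew_7)$ |

The disturbances are evaluated at $v_L=u_1-z_2$ and $v_Q=v_L+u_4-z_5$. The coupling terms are

$$
\begin{aligned}
\Delta_L&=Tn-u_2=-z_3+\|u_2\|(n-p_3),\\
\Delta_Q&=fRe_3-u_5=-z_6+\|u_5\|(E-I)p_6 .
\end{aligned}
$$

Furthermore, $\cos\theta=\sqrt{1-\|z_8\|^2}$ and

$$n=\frac{L_dp_3-z_4}{\|L_dp_3-z_4\|},\qquad E=I-\hat z_8+\frac{\hat z_8^2}{1+\cos\theta}.$$

Hence $n-p_3$ is a smooth matrix function of $(L_d,p_3,z_4)$ times $z_4$. Likewise, $(E-I)p_6$ is a smooth matrix function of $(p_6,z_8)$ times $z_8$. Also, $\dot a_7$ is a smooth function of $(p_6,w_6,r_{1a},\dot r_{1a})$.

Substitute $p=(a-z)/\|a\|$ and $w=w_c+p\times u$. For a loop $i$ of level $\ell$, the signals $\gamma_i,h_i$ are then built from:

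- (a) references and disturbance maps with at least $6-\ell$ bounded derivatives;
- (b) the signals $u,z,\dot u$ of lower levels;
- (c) the signals $u$ of level $\ell$ with index less than $i$;
- (d) the errors $z$ of levels $\ell$ and $\ell+1$;
- (e) the signal $u_i$ itself.

The signal $u_i$ occurs only in terms $Bz$, where $z$ is of type (d) and $B$ is a smooth function of the listed signals.

*Step 2: start of the iteration.* Call $\nu\in[0,\mu]$ *attained* if

$$u_i\in\mathcal S_{6-\ell}^\nu,\qquad z_i\in\mathcal S_{7-\ell}^{\nu+\lambda_\ell}\qquad\text{for all }i\text{ of level }\ell .$$

The errors of level $\ell$ are $O(\beta^{\lambda_\ell})$. The induction hypothesis, with $\lambda_\ell$ in place of $\mu$, shows that the signals (b) are bounded.

Now treat the loops of level $\ell$ in increasing order. For a filter, (9) bounds $u_i$, since $\|a_i\|$ is bounded away from zero. For the other loops, Lemma 1 applies to (14), using (12) when $i=2,5$. Thus $\nu=0$ is attained.

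*Step 3: improvement.* Let $\nu<\mu$ be attained, and put

$$\nu'=\min\{\mu,\ \nu+\lambda_\ell-\lambda_{\ell-1}\}.$$

The induction hypothesis, with $\nu+\lambda_\ell$ in place of $\mu$, places the signals (b) in $\mathcal S_{6-\ell}^{\nu'}$. The signals (d) lie in the same class and are $O(\beta^{\lambda_\ell})$. The coefficients $B$ lie in $\mathcal S_{6-\ell}^\nu$ by (S1). Hence the terms $Bz$ lie in $\mathcal S_{6-\ell}^{\nu'}$ by (S2).

For the first loop of level $\ell$, it follows that $\gamma_i,h_i\in\mathcal S_{6-\ell}^{\nu'}$. Lemma 3 yields $u_i\in\mathcal S_{6-\ell}^{\nu'}$ and $z_i\in\mathcal S_{7-\ell}^{\nu'+\lambda_\ell}$. This supplies the signals (c) for the next loop, and the argument repeats through the level. Therefore $\nu'$ is attained.

Since $\lambda_\ell>\lambda_{\ell-1}$, finitely many steps reach $\nu'=\mu$. In the last step, Lemma 3 also gives $\dot u_i\in\mathcal S_{5-\ell}^{\mu-\lambda_\ell}$. The induction hypothesis, with $\mu+\lambda_\ell$ in place of $\mu$, gives (17) for the lower levels. ∎

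Regularity is not assumed in the theorems below. It is derived from (C1)–(C3) by the next lemma.

**Lemma 5.** *Let Assumption 1 hold, and let $(i,\phi_0)$ be $(2,T_{\min})$ or $(5,f_{\min})$. Suppose that $F_i-F^*\to0$, where $F^*\in W^{1,\infty}$ and $\liminf_{t\to\infty}\|F^*\|>\phi_0$. Then $u_i-F^*\to0$.*

**Proof.** Omit the index $i$. Let $m$ be the corresponding mass, $p=p_{i+1}$ and $\phi=\max\{\|u\|,\phi_0\}$. By (12) and Lemma 1, $u$ is bounded. The differences $n-p_3$, $Re_3-p_6$ and $u-\|u\|p$ tend to zero, and hence so does $\xi-\|\xi\|p$.

Put $\xi^*=K^{-1}(F^*)$ and $\delta=\xi-\xi^*$. Since $\dot\xi^*$ is bounded, (14) gives

$$m\rho\dot\delta=F^*-\phi p+o(1).$$

If $\|u\|\ge\phi_0$, then $\phi p=u+o(1)$, so

$$\delta^\top(\phi p-F^*)\ge k\|\delta\|^2+o(1).$$

If $\|u\|<\phi_0$, use $\xi^\top p=\|\xi\|+o(1)$, the equality $\xi^{*\top}F^*=\|\xi^*\|\|F^*\|$, and the Cauchy–Schwarz inequality. They give

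$$\delta^\top(\phi_0p-F^*)\ge(\|\xi^*\|-\|\xi\|)(\|F^*\|-\phi_0)+o(1).$$

Both factors are eventually bounded below by positive constants, and $\|\delta\|\le2$. In both cases, therefore,

$$m\rho\,\tfrac{d}{dt}\|\delta\|^2\le-c\|\delta\|^2+o(1).$$

Since $\rho$ is bounded above, $\delta\to0$. Both $\xi$ and $\xi^*$ stay in a compact subset of the unit ball, so $u-F^*\to0$. ∎

**Theorem 2.** *Under Assumptions 1 and 2 and condition (C1),*

$$e_x,e_v=O(\beta^{\lambda_1}),\qquad e_L,\dot e_L,e_q,e_\omega=O(\beta^{\lambda_3}).$$

*Moreover, $Tn-F_L^*$, $r-r^*$, $\dot r-\dot r^*$ and $F_5-F_c^*$ are negligible.*

**Proof.** Regularity up to level $1$ is automatic. Since eventually $e_x=-z_1$, Lemma 4 gives the estimates for $e_x,e_v$. The signal $u_1-\dot x_d=e_v+z_2$ is negligible, and its derivative lies in $\mathcal S_4^{\lambda_2-\lambda_1}$. By (S3), $\dot u_1-\ddot x_d$ is negligible, and hence so is $F_2-F_L^*$. Lemma 5 gives $u_2-F_L^*\to0$. The closed loop is therefore regular up to level $3$.

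Apply Lemma 4 with $\ell=3$ and $\mu=\lambda_4$. Both $z_4=L_dp_3-r$ and $\dot z_4$ are $O(\beta^{\lambda_3})$, and $\dot r=u_4-z_5$ is bounded. The tuple $(L,\dot L,q,\dot q)$ is a smooth function of $(r,\dot r)$. The same function maps $(r+z_4,\dot r+\dot z_4)$ to $(L_d,\dot L_d,q_d,\dot q_d)$. This proves the cable estimates.

Since $\dot z_2=O(\rho_2)$, the signals

$$Tn-F_L^*=F_2-F_L^*-m_L\dot z_2,\qquad\dot v_L-\ddot x_d=\dot u_1-\ddot x_d-\dot z_2$$

are negligible. Consequently, so are $n-n^*$ and $r-r^*$.

Finally, $\dot r-\dot r^*\in\mathcal S_3^{\lambda_4}$ and $\dot u_4-\ddot r^*\in\mathcal S_2^{\lambda_4-\lambda_3}$. Applying (S3) to $r-r^*$, and then to $u_4-\dot r^*$, shows that both are negligible. Comparing $F_5$ with (3) completes the proof. ∎

**Theorem 3 (main result).** *Let Assumptions 1 and 2 and conditions (C1)–(C3) hold. For every initial state, there are constants $C,\varepsilon_0>0$ such that the closed loop (1), (4)–(7) satisfies (2) and*

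$$\|e(t)\|\le C\big(\exp(-t)+\varepsilon\big)^{\lambda_1},\qquad T(t)+f(t)+\|\tau(t)\|\le C\tag{18}$$

*for all $t\ge0$ and all $\varepsilon\in[0,\varepsilon_0]$. In particular, for $\varepsilon=0$, all twenty error components converge to zero at the prescribed rate $\lambda_1$ with bounded inputs.*

*Moreover, $fRe_3-F_c^*$ is negligible. In the second case of (C3), so are $R-R^*$ and $\dot R-\dot R^*$.*

**Proof.** By Theorem 2, (C2) and Lemma 5, $u_5-F_c^*\to0$. Hence $p_6-F_c^*/\|F_c^*\|\to0$. Since eventually $\|a_7\|=\|p_6\times r_{1a}\|$, condition (C3) shows that the closed loop is regular up to level $5$.

Apply Lemma 4 with $\ell=5$ and $\mu=\lambda_6$. All $u_i,\dot u_i$ with $i\le8$ are bounded. Therefore $T$, $f$, $w_7$ and $R\Omega=u_8-z_9$ are bounded. In the last equation of (14), every term other than $-RJ^{-1}R^\top u_9$ is now bounded. Lemma 1 then bounds $u_9$, and hence $\tau$.

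Next, $\|e_R\|=\|z_8\|<\rho_8$. Since $H\to I$, equation (13) gives

$$Re_\Omega=R\Omega-w_7=-H^{-1}\dot z_8+(E-I)w_7=O(\beta^{\lambda_5}).$$

Together with Theorem 2, this proves (18) for $t\ge t_0$ and $\varepsilon\le\varepsilon_0$. Theorem 1 gives (2) and extends (18) to $[0,t_0]$ after enlarging $C$.

The signal $fRe_3-F_c^*=F_5-F_c^*-m_Q\dot z_5$ is negligible. In the second case of (C3), one also has $R-R_d=O(\rho_8)$ and $R_de_1=(a_7-z_7)/\|a_7\|$. It follows that $R-R^*$ is negligible. Finally, $\dot R=(\hat u_8-\hat z_9)R\in\mathcal S_1^{\lambda_6}$ and $R^*\in W^{2,\infty}$, so (S3) applies to $R-R^*$. ∎

**Remark 1.** For $\varepsilon=0$, Theorem 3 gives the limit asserted in [1, Theorem 3], with $q_d$ and $R_d$ generated by the present controller. The errors are not small merely because these commands follow the plant: the cable and thrust directions converge to those determined by (3).

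The force conditions cannot be weakened, except possibly to equality, even with full knowledge of the plant and of future disturbances.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that some solution of (1), under any measurable inputs, satisfies (2), has bounded $T,f,v_L,v_Q,\Omega$, and achieves $e_x\to0$ and $e_L\to0$ as $t\to\infty$. Then*

$$\liminf_{t\to\infty}\|F_L^*\|\ge T_{\min},\qquad\liminf_{t\to\infty}\|F_c^*\|\ge f_{\min}.$$

**Proof.** In this proof, limits refer to $t\to\infty$. Let $b$ be a Lipschitz unit vector, let $F$ be Lipschitz, and let $\phi\ge\phi_0>0$ be bounded. Suppose that

$$\int_t^{t+s}(\phi b-F)\to0\qquad\text{for every }s>0.\tag{19}$$

If $\bar\phi$ is the mean of $\phi$ on $[t,t+s]$, then $\|\bar\phi\,b(t)-F(t)\|\le Cs+o(1)$. Since $s$ is arbitrary, the distance from $F$ to the ray $\{\kappa b:\kappa\ge\phi_0\}$ tends to zero. Thus

$$\liminf\|F\|\ge\phi_0,\qquad b-F/\|F\|\to0.\tag{20}$$

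Because $\ddot e_x$ is bounded, Barbalat's lemma gives $e_v\to0$. Hence $m_L\dot e_v=Tn-F_L^*+o(1)$, and (19) holds for $(\phi,b,F)=(T,n,F_L^*)$. By (20), the first inequality holds and $n-n^*\to0$.

It follows that $\tilde x=x_Q-x_d-r^*\to0$. Its second derivative is bounded, so $\dot{\tilde x}\to0$, and

$$m_Q\ddot{\tilde x}=(fRe_3-F_c^*)-(Tn-F_L^*)+o(1).$$

Therefore (19) also holds for $(f,Re_3,F_c^*)$, and (20) gives the second inequality. ∎

Condition (C1) does not involve the cable length, whereas (C2) does. The generator uses this freedom.

**Theorem 5.** *Let $\varepsilon=0$ and $r_{1a}\equiv0$, and let $d_Q$ be independent of $v_Q$. Let Assumptions 1 and 2 hold with $L_0$ in place of $L_d$, and let (C1) hold. Fix any stroke $\delta_L>0$ with $L_0\le L_{\max}-\iota-\delta_L$. Suppose that, for some $\eta>0$ and all large $t$,*

$$m_Q\ddot L_0+n^{*\top}\big(m_Q(\ddot x_d+ge_3)+F_L^*-d_Q\big)\ge f_{\min}+2\eta.\tag{21}$$

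*Let $F_0^*$ be the thrust (3) for the length $L_0$. Let $M_1$ and $M_2$ bound $\|F_0^*\|+m_Q\delta_L\|\ddot n^*\|$ and $\|\ddot n^*\|$, respectively, for large $t$. Choose $\omega_0$, $A$ and $\varpi$ successively so that*

$$4m_QL_{\max}\omega_0^2\le\eta,\qquad m_QA\omega_0\ge2(M_1+f_{\min}),\qquad\varpi\ge\max\Big\{\omega_0,\frac{2A}{\delta_L},\frac{10\pi M_2}{\omega_0}\Big\}.$$

*Then, from every initial state, the closed loop with generator (8) satisfies $0\le L_d-L_0\le\delta_L$, condition (C2), the constraints (2), and the estimates (18) with $\varepsilon=0$.*

**Proof.** For any flags, $0\le\tilde L\le\delta_L$ and $L_d$ satisfies Assumptions 1 and 2. Theorem 1 therefore constructs the solution slot by slot. Theorem 2 does not use (C2), so it applies to the resulting $L_d$ and gives $\|\omega\|-\|\dot n^*\|\to0$.

The averaging window of (8) at time $t$ has length $\pi/(2\varpi)$. Any slot meeting it starts at most $5\pi/(2\varpi)$ before $t$. Over that time, $\|\dot n^*\|$ changes by at most $\omega_0/4$. Thus, for large $t$, a flag $1$ in the window implies $\|\dot n^*(t)\|\ge\omega_0/2$, and a flag $0$ implies $\|\dot n^*(t)\|\le2\omega_0$. By (3),

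$$F_c^*=F_0^*+m_Q\big(\ddot{\tilde L}\,n^*+2\dot{\tilde L}\,\dot n^*+\tilde L\,\ddot n^*\big).\tag{22}$$

*Case 1: all flags in the window are $1$.* By the symmetry of $\psi$,

$$\dot{\tilde L}=A\kappa\sin(\varpi t-\pi/4),\qquad\ddot{\tilde L}=A\kappa\varpi\cos(\varpi t-\pi/4),$$

where $\kappa=\int\psi(\vartheta)\cos(\vartheta-\pi/4)\,d\vartheta\ge1/\sqrt2$. Since $n^*\perp\dot n^*$, $\varpi\ge\omega_0$ and $2\|\dot n^*\|\ge\omega_0$, equation (22) gives

$$\|F_c^*\|\ge m_QA\omega_0/\sqrt2-M_1\ge\sqrt2\,f_{\min}.$$

*Case 2: some flag in the window is $0$.* One has $\zeta\in W^{2,\infty}$, with $\ddot\zeta=s_j\varpi^2\cos\varpi t$ on slot $j$. Either $\zeta$ vanishes on the window, or the window contains a slot boundary. In the latter situation the cosine is nonnegative throughout the window. In both, $\ddot{\tilde L}\ge0$. Using $n^{*\top}\ddot n^*=-\|\dot n^*\|^2$ and (21),

$$n^{*\top}F_c^*\ge f_{\min}+2\eta-m_QL_d\|\dot n^*\|^2\ge f_{\min}+\eta .$$

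Hence (C2) holds, and Theorem 3 applies. ∎

## 6 Example and Discussion

### 6.1 A Trajectory That Requires the Winch

Let the disturbances vanish and let $L_0$ be constant. Define the payload trajectory by

$$\ddot x_d+ge_3=a_0(\sin\varphi,\,0,\,\cos\varphi)^\top,\qquad\varphi=\sin\varpi_0t,$$

where $a_0$ is $g$ divided by the mean of $\cos\varphi$, and $\varpi_0^2=(m_Q+m_L)a_0/(m_QL_0)$. Then $\ddot x_d$ is periodic with zero mean, so Assumption 2 holds. Moreover,

$$F_0^*=m_QL_0\ddot n^*+(m_Q+m_L)a_0n^*.$$

Whenever $\varphi=0$, one has $\ddot n^*=-\varpi_0^2n^*$, and thus $F_0^*=0$. By Theorem 4, no controller can track this trajectory asymptotically with the fixed length $L_0$, bounded forces and velocities, and positive floors.

On the other hand, (C1) and (21) hold whenever $T_{\min}<m_La_0$ and $f_{\min}<(m_Q+m_L)a_0$. Theorem 5 then gives exponential tracking of the same payload trajectory with any positive stroke. The input bound may grow as the stroke decreases.

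### 6.2 Discussion of Practical Implementation

The results are analytical; no simulations or experiments are reported. As in [1], the cable is massless and its tension is commanded directly. Upper input limits, actuator lag and measurement noise are not covered. Transient inputs may be large, and the constant in (18) depends on the initial state. Theorem 3 asserts convergence, not Lyapunov stability of the reference motion.

For $\varepsilon=0$, the feedback gains $k_i/\rho_i$ grow without bound although the inputs stay bounded. An implementation would use $\varepsilon>0$. By (18), the residual error is then $O(\varepsilon^{\lambda_1})$, and reducing it does not raise the input bound.

When the model is known and a heading is prescribed, Theorems 2 and 3 bring the whole state into any neighborhood of the reference motion in finite time. Any fixed-gain law that locally and uniformly stabilizes that motion can then take over.

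## 7 Conclusions

A model-free switched controller has been designed for the full-order aerial transportation system with variable-length cable. It maintains tension, thrust and length constraints from every admissible initial state under bounded disturbances. With smooth data and conditions (C1)–(C3), it achieves exponential convergence of all tracking errors with bounded inputs and growing gains. This provides a robustness guarantee of the kind left open in [1], under force conditions that are necessary up to equality. Under the hypotheses of Theorem 5, a small winch motion also removes thrust singularities. Prescribed upper input limits and noisy measurements remain open.

## Appendix A. Calculations for the Direction Filter

**Proof of Lemma 2.** The potentials satisfy

$$U_0=2\|y\|(\|y\|-y^\top p^0)\le4\|y\|^2,\qquad\tfrac52\|y\|^2\le U_1\le\tfrac72\|y\|^2 .$$

In mode $1$, $U_1<1$ gives $\|y\|^2<2/5$ and $U_0<8/5$. This proves claim 1. In either mode, $U_\sigma\ge1/2$ gives $\|y\|^2\ge1/8$, so $\|a\|\ge\rho/3$. A switch lowers the active potential by $1/20$.

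Next, $\|p^\sigma\times y\|$ has an absolute positive lower bound on the set

$$1/2\le U_\sigma\le1,\qquad U_\sigma-U_{1-\sigma}\le1/20 .$$

If $\sigma=0$ and $y^\top p^0\ge0$, then $\|p^0\times y\|^2\ge U_0/2\ge1/4$. The two remaining parts of the set are compact, so it suffices to exclude $p^\sigma\times y=0$ on them.

- If $\sigma=0$, $y^\top p^0\le0$ and $p^0\times y=0$, then $U_0-U_1=U_0/4\ge1/8$.
- If $\sigma=1$ and $p^1\times y=0$, then $U_0=2\|y\|^2$ and $U_1-U_0\ge U_1/5\ge1/10$.

Both contradict the bound $1/20$.

The rotation $w-w_c$ changes $y^\top p^\sigma$ at the rate $k\|p^\sigma\times y\|^2/(1-U_\sigma)$. Its contribution to $\rho\dot U_\sigma$ is therefore at most

$$-\frac{k\|a\|\,\|p^\sigma\times y\|^2}{2(1-U_\sigma)}.$$

The potential $U_\sigma$ is $C^1$, invariant under common rotations of its arguments, and homogeneous of degree two in $y$. The remaining contribution is thus

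$$\nabla_yU_\sigma^\top(\dot a-w_c\times a)-2\dot\rho\,U_\sigma .$$

In the respective active modes, $\|\nabla_yU_0\|\le4\|\xi\|<4$ and $\|\nabla_yU_1\|\le7\|y\|<5$. This proves (9).

In mode $0$, the relation $p\times\xi=p\times y$ gives $w=w_c+p\times u$. Hence

$$\dot p=w_c\times p+u-(p^\top u)p .$$

Moreover, $\|a\|\,p^\top z=-\|z\|^2/2$ and $u$ is parallel to $z$, so $\|a\|\,p^\top u=-u^\top z/2$. Differentiating $z=a-\|a\|p$ now gives (10). ∎

**The identity $R_de_3=p_6$.** Put $x_j=p_6^\top p_7^j$ and $y=a_7/\rho_7$. Since $p_6^\top y=0$, equation (4) gives

$$\dot x_j=p_6^\top\big((w_7-w_6)\times p_7^j\big)=-\frac{k_7\,y^\top p_7^j}{1-U_\sigma}\,x_\sigma,\qquad j=0,1 .$$

This system is linear and homogeneous, with zero initial value. Hence $p_6$ stays orthogonal to both $p_7^0$ and $p_7^1$. By continuity, $p_6=p_7^0\times p_7^1$. ∎

## References

[1] H. Yu, Z. Yang, W. He, J. Han, Y. Fang, X. Liang. Payload trajectory tracking control for aerial transportation systems with cable length online optimization. arXiv:2510.23296, 2025.

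[2] K. Sreenath, T. Lee, V. Kumar. Geometric control and differential flatness of a quadrotor UAV with a cable-suspended load. *IEEE Conference on Decision and Control*, 2013.

[3] D. Cabecinhas, R. Cunha, C. Silvestre. A trajectory tracking control law for a quadrotor with slung load. *Automatica*, 2019.

[4] P. O. Pereira, M. Herzog, D. V. Dimarogonas. Slung load transportation with a single aerial vehicle and disturbance removal. *Mediterranean Conference on Control and Automation*, 2016.

[5] P. Pereira, J. Cortés, D. V. Dimarogonas. Aerial slung-load position tracking under unknown wind forces. *IEEE Transactions on Automatic Control*, 2021.

[6] J. Zeng, P. Kotaru, K. Sreenath. Geometric control and differential flatness of a quadrotor UAV with load suspended from a pulley. *American Control Conference*, 2019.

[7] Y. L. Lo, L. Qian, H. H. T. Liu. Contraction-based neural control for cooperative aerial payload transportation with variable-length cables. arXiv:2606.20127, 2026.

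[8] A. Ilchmann, E. P. Ryan, C. J. Sangwin. Tracking with prescribed transient behaviour. *ESAIM: Control, Optimisation and Calculus of Variations*, 2002.

[9] C. P. Bechlioulis, G. A. Rovithakis. A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. *Automatica*, 2014.

[10] J. G. Lee, S. Trenn. Asymptotic tracking via funnel control. *IEEE Conference on Decision and Control*, 2019.

[11] T. Berger, A. Ilchmann, E. P. Ryan. Funnel control of nonlinear systems. *Mathematics of Control, Signals, and Systems*, 2021.

[12] A. K. Gkesoulis, C. K. Verginis, G. C. Karras, C. P. Bechlioulis. Integrating prescribed performance and RISE control for asymptotic tracking of uncertain high-order nonlinear systems. arXiv:2610.04465, 2026.

[13] D. Lapandić, C. K. Verginis, D. V. Dimarogonas, B. Wahlberg. Robust trajectory tracking for underactuated quadrotors with prescribed performance. *IEEE Conference on Decision and Control*, 2022.

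[14] I. J. Willebeek-LeMair, C. A. Woolsey. Practical complete tracking with pivoted unidirectional actuation. arXiv:2604.05979, 2026.

[15] C. G. Mayhew, A. R. Teel. Global stabilization of spherical orientation by synergistic hybrid feedback with application to reduced-attitude tracking for rigid bodies. *Automatica*, 2013.

[16] Y.-D. Song, S. Zhou. Tracking control of uncertain nonlinear systems with deferred asymmetric time-varying full state constraints. *Automatica*, 2018.

[17] P. Kokotović, H. K. Khalil, J. O'Reilly. *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[18] S. M. Meerkov. Principle of vibrational control: theory and applications. *IEEE Transactions on Automatic Control*, 1980.
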